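# Tree Automata Need Large Recursive Threshold Networks Even When the Readout Is Free

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gori, Küchler, and Sperduti gave matching bounds on the number of threshold units needed to implement a tree automaton. Their lower bound presupposes that a state is stored in logarithmically many bits and that the network computes the output. We remove both assumptions, and ask only that acceptance be some function of the unit values at the root. For $m\ge3$ states, $l\ge2$ binary-coded labels, and rank $N\ge2$, some automata still require $\Omega(\sqrt B)$ threshold units and $\Omega(B)$ weights, where $B=lm^N\log m/(\log l+N\log m)$. Real weights and any number of layers are allowed, and both bounds are tight for fixed $N$. The main tool is that a recursive threshold architecture with $W$ weights has at most $(2^h\nu)^{12W}$ runs on a forest with $\nu$ nodes and height $h$. The bound on weights fails for sequences: for $N=1$ and fixed $m$, a free readout reduces the number of weights from $\Theta(l/\log l)$ to $O(l^{2/3}\log^2l)$.**

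***Index Terms*—Lower bounds, node complexity, recursive neural networks, tree automata, VC dimension.**

## I. Introduction

A recursive neural network reduces a tree to a vector by applying the same cell at every node. In applications this vector is usually passed to a separate classifier [2], which we call the *readout*. We ask how large the cell must be to recognize a regular tree language when the readout costs nothing.

For automata on binary sequences with $m$ states, Alon, Dewdney, and Ott [3] proved that $\Omega((m\log m)^{1/3})$ threshold units can be necessary. The order becomes $\Theta(\sqrt m)$ if the state is stored in $O(\log m)$ bits [4], or if the weights are polynomially bounded [5]. Gori, Küchler, and Sperduti [1] extended the first of these results to trees. For $l$ labels and rank $N$ they obtained

$$\Theta\left(\sqrt{\frac{(\log l+\log m)\,lm^N}{\log l+N\log m}}\right)$$

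units, and they asked how much a better coding of the states could improve one of their constructions. Their lower bound leaves two broad possibilities open.

1) *Long state representations:* the count in [1, Lemma 4] concerns cells with $\log l+N\log m$ inputs. A network may instead feed back all its units, and may represent one state by many vectors, as in state splitting [6]. For fixed $N$ and $l$, the cells with $z$ units then compute $2^{\Theta(z^3)}$ different maps, so counting cells can give only a cube root.

2) *Postponed computation:* the cell may keep part of its input unevaluated and leave it to the readout. There are $2^{2^z}$ readouts, too many to count. The usual shattering argument also fails, because a network that merely assigns distinct vectors to the test trees is consistent with every classification of them.

We show that for $N\ge2$ these two freedoms together do not change the worst-case order of the size of a recognizer (Theorem IV.1). For $l\le m$ we recover the lower bound of [1] in full. Its additional term $\log l$ pays for an output function, which is free here. For sequences, in contrast, postponed computation saves a polynomial factor in the number of weights when the alphabet is large (Theorem V.1).

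The proof has two parts. First, we use automata that add up table entries along a balanced tree. A short vector cannot predict these sums for too many tables, even approximately. Hence the networks for different tables must differ on a small set of shallow trees.

Second, we bound the number of ways in which a network can behave on such a set. The standard method, which unfolds the network level by level [7], [8], gives an exponent $O(Wh\log\nu)$ for $W$ weights, height $h$, and $\nu$ nodes. This would lose a logarithmic factor. We prove the exponent $O(W(h+\log\nu))$ (Theorem III.2), which also sharpens a bound of Koiran and Sontag [7] on the Vapnik–Chervonenkis (VC) dimension.

Section II gives the definitions. Section III contains the upper bounds on network size and on the number of runs. Section IV proves the lower bound, and Section V treats sequences.

## II. Background

### A. Tree Automata

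Let $\mathcal U=\{0,\dots,l-1\}$. A *tree* of rank $N$ is either empty or of the form $u(t_1,\dots,t_N)$, where $u\in\mathcal U$ and the $t_j$ are trees. Trailing empty subtrees are omitted from the notation. The *height* is the largest number of nodes on a path from the root to a leaf. For $N=1$, a tree is a sequence read from the leaf to the root.

*Definition 1:* A *frontier-to-root recognizer* consists of a set $\mathcal X$ of $m$ states, a frontier state $\bot\in\mathcal X$, a set of final states, and a map $\delta:\mathcal X^N\times\mathcal U\to\mathcal X$. The empty tree has state $\bot$. If each $t_j$ has state $q_j$, then $u(t_1,\dots,t_N)$ has state $\delta(q_1,\dots,q_N,u)$. A tree is *accepted* if its state is final.

We call the arguments of $\delta$ *configurations*. Throughout, $\log$ has base two, and

$$M=lm^N,\qquad B=\frac{M\log m}{\log M}.$$

### B. Recursive Neural Networks

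Let $\operatorname{sgn}(a)$ be $1$ for $a\ge0$ and $0$ otherwise. A *network* with $z$ units assigns a vector $\mathbf x(v)\in\{0,1\}^z$ to each node $v$ by

$$x_i(v)=\operatorname{sgn}\Big(\theta_i+\langle\mathbf a_i,\boldsymbol\lambda(v)\rangle+\sum_{j=1}^N\langle\mathbf w_{ij},\mathbf x(vj)\rangle+\sum_{i'<i}e_{ii'}x_{i'}(v)\Big).\tag{1}$$

Here $vj$ is the $j$th child of $v$, and an empty child carries a fixed *frontier vector* in $\{0,1\}^z$. Unless stated otherwise, $\boldsymbol\lambda(v)$ is the binary code of the label of $v$. All coefficients are arbitrary real numbers. Equation (1) allows any number of layers and any connections across layers.

The *number of weights* $W$ counts the connections together with one bias per unit, so $W\ge z$. An *architecture* specifies which connections are present. We write $\mathbf x(t)$ for the vector at the root of $t$.

### C. Encoding of a Recognizer

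*Definition 2:* A network *encodes* a recognizer if there is a function $\gamma:\{0,1\}^z\to\{0,1\}$ such that $\gamma(\mathbf x(t))=1$ exactly for the accepted trees $t$.

No restriction is placed on $\gamma$. It may read one unit, run a second network of any size, or let the cell run for additional steps above the root.

## III. Upper Bounds

### A. Background Knowledge

We use two known results. The first part of Lemma 1 is the case $y\le x$ of [1, Lemma 1].

*Lemma 1 (Lupanov [9], [10]):* Let $y\le x$. Every function $\{0,1\}^x\to\{0,1\}^y$ has a feedforward threshold network with $O(\sqrt{y2^x/x})$ units. It also has a circuit with $O(y2^x/x)$ AND, OR, and NOT gates of fan-in at most two.

A family of Boolean functions *shatters* a set if it realizes every assignment of bits to that set. Threshold functions of $d-1$ real variables shatter no set of more than $d$ points.

*Lemma 2 (Sauer [11]):* A family of Boolean functions on $n$ points that shatters no set of size $d$ has at most $\sum_{i<d}\binom ni$ members.

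For $d=n/4$ this sum is at most $2^{0.82n}$, since the binary entropy of $1/4$ is less than $0.82$.

### B. The Size of a Network

The following bounds are known, and show what the lower bound has to match. The first is essentially [1, Theorem III.1].

*Theorem III.1 (Implementation):* For fixed $N$ and all $m,l\ge2$, every recognizer is encoded by a network with $O(\sqrt B)$ units, and by a network with $O(B)$ weights. In both, one unit reports acceptance.

*Proof:* Store the state in binary. Apply Lemma 1 with $x=\lceil\log l\rceil+N\lceil\log m\rceil$ and $y=\lceil\log m\rceil+1$, noting that $M\le2^x\le2^{N+1}M$. □

### C. The Number of Runs

Fix an architecture, a frontier vector, and a forest whose nodes carry arbitrary real label vectors. A *run* is the table of all values $x_i(v)$ produced by some choice of the weights. We shall give a randomized procedure that guesses each run with substantial probability.

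Consider one unit with $d$ weights. A *record* for it is an indexed family $A=((\xi_v,y_v))_{v\in V}$ of input vectors and output bits. It is *consistent* if some choice of the unit's weights gives $y_v$ on $\xi_v$ for all $v\in V$.

A set $I\subseteq V$ is *free* if every assignment of bits to $I$, with the other bits unchanged, gives a consistent record. A free set is shattered, so it has at most $d$ elements. Let $Z(A)$ be the number of free sets. Then $Z(A)\ge1$ exactly when $A$ is consistent, and the empty record has $Z=1$.

Free sets correspond to the cubes through a vertex of the one-inclusion graph of [12], and are strongly shattered in the sense of [13]. We use their number to weight the guesses.

*Lemma 3 (Guessing One Bit):* Let $A$ be consistent. Let $A^0$ and $A^1$ extend it by a new index $v$, with a given input vector and output $0$ or $1$, respectively. Put

$$p(y)=\frac{Z(A^y)}{Z(A^0)+Z(A^1)}.$$

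If $A^y$ is consistent, and a fraction $\phi$ of its free sets contain $v$, then

$$\ln\frac1{p(y)}\le\ln\frac{Z(A)}{Z(A^y)}+6\phi.$$

*Proof:* At least one extension is consistent, so $p$ is well defined. Let $\mathcal F^y$ be the family of free sets of $A^y$ that avoid $v$. All of them are free in $A$. For either value of $y$, the set $I\cup\{v\}$ is free in $A^y$ exactly when $I\in\mathcal F^0\cap\mathcal F^1$. With $\kappa=|\mathcal F^0\cap\mathcal F^1|$, we get

$$Z(A^y)=|\mathcal F^y|+\kappa\le2Z(A),$$

$$Z(A^0)+Z(A^1)=|\mathcal F^0\cup\mathcal F^1|+3\kappa\le Z(A)+3\kappa.$$

Hence

$$\ln\frac1{p(y)}\le\ln\frac{Z(A)}{Z(A^y)}+\frac{3\kappa}{Z(A)}\le\ln\frac{Z(A)}{Z(A^y)}+\frac{6\kappa}{Z(A^y)}.$$

Finally, $\phi=\kappa/Z(A^y)$. □

The nodes will be visited in a random order, which we generate backwards, in the manner of backwards analysis [14]. Let $V_\nu$ be the set of all $\nu$ nodes. For $j=\nu,\dots,1$, let $r_j$ be the number of roots of the forest induced on $V_j$. Choose one of these roots, $v_j$, uniformly, and put $V_{j-1}=V_j\setminus\{v_j\}$. In the order $v_1,\dots,v_\nu$, children precede their parents.

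*Lemma 4 (Random Order):* If the forest has height at most $h$, then

$$\mathbb E\sum_{j=1}^\nu\frac1{r_j}\le2\ln(2^h\nu).$$

*Proof:* Let each node, once it becomes a root, wait an independent exponential time of mean one and then disappear. Since these times are memoryless, the nodes disappear in the random order just described. Given $V_j$, the expected wait for the next deletion is $1/r_j$. The left side is therefore $\mathbb ET$, where $T$ is the time of the last deletion.

The deletion time $T_v$ of a node is a sum of at most $h$ independent waiting times. Thus $\mathbb Ee^{T_v/2}\le2^h$, and Jensen's inequality gives

$$e^{\mathbb ET/2}\le\mathbb Ee^{T/2}\le\sum_v\mathbb Ee^{T_v/2}\le2^h\nu.\qquad\square$$

*Theorem III.2 (Number of Runs):* A threshold architecture with $W$ weights and a fixed frontier vector has at most $(2^h\nu)^{12W}$ runs on a forest with $\nu$ nodes and height at most $h$.

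*Proof:* Visit the nodes in the random order, and at each node visit the units in increasing order. The input of the current unit is determined by the label, the frontier vector, and the bits already guessed. Keep a separate record for each unit, and guess its next output with the probabilities of Lemma 3. All records remain consistent.

Fix a run $\rho$. Let $Q(\rho)$ be the probability of guessing it, conditional on the order. For each unit $i$ and each set $V$ of nodes, $\rho$ determines a consistent record $A_i(V)$, which does not depend on the order. Let $\phi_i(V,v)$ be the fraction of its free sets that contain $v$. If unit $i$ has $d_i$ weights, then

$$\sum_{v\in V}\phi_i(V,v)\le d_i,\tag{2}$$

because the left side is the average size of a free set.

Sum Lemma 3 over all guesses. For each unit, the logarithms on the right telescope to $-\ln Z(A_i(V_\nu))\le0$. Therefore

$$\ln\frac1{Q(\rho)}\le6\sum_i\sum_{j=1}^\nu\phi_i(V_j,v_j).$$

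Given $V_j$, the node $v_j$ is uniform among $r_j$ nodes. By (2), the conditional expectation of $\phi_i(V_j,v_j)$ is at most $d_i/r_j$. Since $\sum_id_i=W$, Lemma 4 yields

$$\mathbb E\ln\frac1{Q(\rho)}\le12W\ln(2^h\nu).$$

By Jensen's inequality, $\mathbb EQ(\rho)\ge(2^h\nu)^{-12W}$. This holds for every run, and these probabilities sum to at most one. □

The replacement of $h\log\nu$ by $h+\log\nu$ resembles Cole's improvement of parametric search [15], which concerns a single unknown parameter.

*Corollary 1:* For fixed $N\ge1$, a threshold architecture with $W$ weights, a fixed frontier vector, and a designated output unit has VC dimension $O(W(h+\log W))$ on trees of height at most $h$.

*Proof:* A set of $n$ such trees has at most $n(2N)^h$ nodes. If it is shattered, then $n\le12W(h\log(4N)+\log n)$, which gives the bound. □

For sequences, the bound in [7] is $O(\min\{Wh\log(Wh),\,W^2+W\log(Wh)\})$. Corollary 1 is of smaller order whenever $h\to\infty$ and $h=o(W)$.

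## IV. A Lower Bound for Arbitrary Readouts

Let $N\ge2$, $l\ge2$, and $m\ge3$. Put

$$b=\lfloor\log(m-1)\rfloor,\qquad s=\lfloor(l-1)m^N/8\rfloor,\qquad n=8s.$$

The states are $0,\dots,m-2$ and $\bot$, and the only final state is $0$. We identify the states below $2^b$ with strings of $b$ bits and write $\oplus$ for bitwise addition modulo two.

On label $0$, the transition depends only on the first two children. For $p,q\ne\bot$ it is

$$\begin{aligned}(\bot,\bot)&\mapsto0,&(p,\bot)&\mapsto2p\bmod(m-1),\\(\bot,p)&\mapsto(2p+1)\bmod(m-1),\qquad&(p,q)&\mapsto p\oplus q\quad\text{if }p,q<2^b.\end{aligned}$$

Fix a set $C$ of $n$ configurations with nonzero labels. A *table* is any function $f:C\to\{0,1\}^b$. The recognizer $\mathcal A_f$ uses $f$ on $C$, and sends every configuration not yet covered to $0$.

Each state $q\ne\bot$ is reached by a path $T_q$ that spells its binary digits. This path has at most $\lceil\log m\rceil+1$ nodes, all labeled $0$, and does not depend on $f$. Let $T_\bot$ be the empty tree.

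Divide $C$ into blocks $C_1,\dots,C_s$ of size eight, and let $\Gamma=C_1\times\dots\times C_s$. Fix a balanced binary tree with $s$ leaves and inner nodes labeled $0$. For $c\in\Gamma$, form the *test tree* $t(c)$ by replacing leaf $i$ with $u(T_{q_1},\dots,T_{q_N})$, where $c_i=(q_1,\dots,q_N,u)$. Its state in $\mathcal A_f$ is

$$f[c]:=f(c_1)\oplus\dots\oplus f(c_s).$$

*Definition 3:* A function $g:C\to\{0,1\}$ is *readable* from a map $E:\Gamma\to\{0,1\}^k$ if some function $\gamma$ satisfies $\gamma(E(c))=g[c]$ for all but at most a fraction $1/60$ of the tuples $c\in\Gamma$.

*Lemma 5 (Few Readable Functions):* If $k+1\le s/56$, then at most $2^{0.82n}$ functions are readable from any given $E$.

*Proof:* Otherwise, by Lemma 2, the readable functions shatter a set of $2s$ configurations. Let $\tau$ be the number of blocks that contain at least two of them. Then $2s\le(s-\tau)+8\tau$, so $\tau\ge s/7$. In each such block $C_i$, choose a pair $Y_i$ from the shattered set. Put $Y_i=\emptyset$ for the other blocks, and let $Y=\bigcup_iY_i$.

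For every $a\in\{0,1\}^Y$, choose a readable extension $g_a$ and a corresponding function $\gamma_a$. Call $c$ *bad* if $\gamma_a(E(c))\ne g_a[c]$ for at least a quarter of the assignments $a$, and *good* otherwise. By Markov's inequality, at most $1/15$ of the tuples are bad.

Call $c$ and $c'$ equivalent if, for every $i$, either $c_i=c_i'$ or both lie in $Y_i$. For distinct equivalent tuples, $g_a[c]\oplus g_a[c']$ is the parity of $a$ on a nonempty subset of $Y$. It is thus zero for exactly half of the assignments. If both tuples were good and $E(c)=E(c')$, it would be zero for more than half. So each equivalence class contains at most $2^k$ good tuples.

The class of $c$ has $2^{J(c)}$ members, where $J(c)$ counts the indices $i$ with $c_i\in Y_i$. For uniform $c$ we have $0\le J\le\tau$ and $\mathbb EJ=\tau/4$. Hence $J\ge\tau/8\ge k+1$ with probability at least $1/7$. In each class where this holds, at least half of the members are bad. Thus at least $1/14$ of all tuples are bad, a contradiction. □

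From now on, let $k=\lfloor s/56\rfloor-1$, and pad root vectors with zeros to length $k$. The sampling step in the next proof is Dudley's [16].

*Lemma 6 (Many Different Networks):* Suppose that every $\mathcal A_f$ is encoded by a network $\mathcal N_f$ with at most $k$ units. Then there is a list of $120nb$ test trees on which these networks produce at least $2^{0.18nb}$ different lists of root vectors.

*Proof:* Let $E_f(c)$ be the root vector of $\mathcal N_f$ on $t(c)$. We first show that it determines $f[c]$. Suppose that $E_f(c)=E_f(c')$, and put $q=f[c]$. The trees $0(t(c),T_q)$ and $0(t(c'),T_q)$ then have the same root vector. The first is accepted, so the second is too, and $f[c']=q$.

Call two maps on $\Gamma$ *far* if they differ on more than $1/60$ of the tuples. Among the maps $E_f$, choose a maximal pairwise far family, and let $P$ be its size. Every $E_f$ differs from some member $E$ of this family on at most $1/60$ of the tuples. Each of the $b$ coordinates of $f$ is then readable from $E$. By Lemma 5, one member accounts for at most $2^{0.82nb}$ of the $2^{nb}$ tables. Thus

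$$2^{0.18nb}\le P\le2^{nb}.$$

Draw $120nb$ independent uniform tuples. The probability that some two members of the family agree on all of them is at most $P^2e^{-2nb}<1$. Hence some list of tuples distinguishes all $P$ members. □

*Theorem IV.1 (Lower Bound, Arbitrary Readout):* There is an absolute constant $\varepsilon>0$ with the following property. For all $N\ge2$, $l\ge2$, and $m\ge3$, there is a recognizer with $m$ states, $l$ labels, and rank $N$ such that every threshold network encoding it has at least $\varepsilon\sqrt B$ units and at least $\varepsilon B$ weights.

*Proof:* Every $\mathcal A_f$ accepts $T_0$ and rejects $T_1$, so it requires at least one unit. By decreasing $\varepsilon$, we may therefore assume that $M$ exceeds any given absolute constant. All constants in this proof are absolute.

Suppose that each $\mathcal A_f$ is encoded by a network with fewer than $\varepsilon\sqrt B$ units or with fewer than $\varepsilon B$ weights. Either way it has at most $\varepsilon M$ units. We have $n\ge M/4$ and $b\ge\frac12\log m$. In particular, $\varepsilon M\le k$ for small $\varepsilon$. Lemma 6 then gives a forest of test trees on which these networks produce at least

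$$2^{0.18nb}\ge2^{(M\log m)/50}=M^{B/50}\tag{3}$$

lists of root vectors. The forest has height $h=O(\log M)$ and $\nu=M^{O(1)}$ nodes, so $2^h\nu=M^{O(1)}$. We count the two kinds of networks separately.

*Few weights.* An architecture is specified by listing the sources of each unit, followed by an end marker. This takes at most $\varepsilon B$ symbols from an alphabet of size $M^{O(1)}$. There are at most $2^{\varepsilon B}$ frontier vectors for each architecture. By Theorem III.2, these networks have $M^{O(\varepsilon B)}$ runs in total.

*Few units.* Add constant-zero units so that $z=\lfloor\varepsilon\sqrt B\rfloor$. To avoid a loss depending on $N$, we replace each test tree by its underlying binary tree with $s$ leaves, using new label vectors.

- The leaf for $(q_1,\dots,q_N,u)$ carries the one-hot codes of $q_1,\dots,q_N$, the binary code of $u$, and a last coordinate equal to zero.
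- An inner node carries the vector $(0,\dots,0,1)$.

The original root vectors are computed on these trees by a network of rank two with frontier vector zero. Unit $i$ receives the weight $\langle\mathbf w_{ij},\mathbf x(T_q)\rangle$ from the one-hot coordinate $(j,q)$. Its weight from the last coordinate is the contribution of label $0$ and of the empty children $3,\dots,N$. Its other weights are unchanged.

All networks obtained in this way fit one architecture, with at most

$$z\,(3z+Nm+\lceil\log l\rceil+2)$$

weights. Since $B\ge M/\log M$, we have $\lceil\log l\rceil+2=O(\sqrt B)$. Since $B\ge m^N/N$, we have $(Nm)^2/B\le N^3/3^{N-2}\le9$. The architecture thus has $O(\varepsilon B)$ weights, and Theorem III.2 again gives $M^{O(\varepsilon B)}$ runs.

The two kinds together produce at most $2M^{O(\varepsilon B)}$ lists of root vectors. For small $\varepsilon$ this contradicts (3). □

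*Remark:* The proof uses correctness only on the trees $0(t(c),T_q)$. The theorem therefore holds even if the network need only work on trees of height $O(\log M)$.

## V. Can the Bound Be Extended to Sequences?

A balanced tree brings more information to its root than the network can store, and does so in logarithmically many steps. A sequence gives the network much more time. The network can use this time to read many bits from a single weight, and the bound on weights then fails.

*Theorem V.1 (Sequences):* For $N=1$ and $m,l\ge2$, every recognizer is encoded by a threshold network with $O(m\log m\cdot l^{2/3}\log^2l)$ weights.

The construction combines bit extraction, as in [17], with conflict resolution by random hashing, in the spirit of [18].

*Proof:* Let $D$ be the least power of two with $D^3\ge l$. Split the code of a label into a *row* $p\in\{1,\dots,D^2\}$ and a *position* $i\in\{1,\dots,D\}$. We claim that for every Boolean function $g(p,i)$, a network with $O(D^2\log^2D)$ weights can output the value of $g$ on each label $2D$ steps after reading it.

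The claim implies the theorem. The action of a label on the states is a table of $\beta=m\lceil\log m\rceil$ bits. With $\beta$ such networks and $O(\beta)$ further weights, we maintain the state that the recognizer had $2D$ steps earlier. A shift register keeps the last $2D$ labels, with flags marking its occupied places. Together these determine the current state.

To prove the claim, a one-hot counter divides time into periods of $D$ steps. During a period, $D^2$ flags record which rows occur, and at most $D$ of them are set. The marked rows are fetched during the next period and used during the one after that. Separate copies of the registers let the three phases proceed concurrently.

*Assigning rows.* There are $2\log D+2$ maps from rows to $256D$ buckets with the following property. For every nonempty set of at most $D$ rows, one of the maps leaves more than half of them alone in their buckets.

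To see this, place $\sigma\le D$ rows at random, one at a time. Each meets an occupied bucket with conditional probability at most $1/256$. So at least $\sigma/4$ of them do so with probability at most $2^\sigma256^{-\sigma/4}=2^{-\sigma}$. Otherwise, fewer than $\sigma/2$ rows share a bucket. For independent maps, the probability that all of them fail on some set is at most

$$\sum_{\sigma\ge1}D^{2\sigma}2^{-\sigma(2\log D+2)}<1.$$

Repeat this list of maps $\log D+1$ times, obtaining $O(\log^2D)$ stages, each with its own buckets. At each stage, consider the marked rows not yet assigned, and assign every one that is alone among them to its bucket. Each pass through the list assigns more than half of the remaining rows, so all rows are assigned. A stage needs one threshold unit per bucket and $O(1)$ Boolean gates per row, hence $O(D^2)$ weights. All stages lie within one cell.

*Fetching rows.* Put $w_p=\sum_{i=1}^D2^{-i}g(p,i)$. Each bucket has a register $y_1,\dots,y_D$, cleared at the start of the period. Let $\alpha_p$ indicate that row $p$ is assigned to this bucket. At step $i$ of the period, one unit computes

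$$\operatorname{sgn}\Big(\sum_pw_p\alpha_p-\sum_{j=1}^D2^{-j}y_j-2^{-i}\Big),$$

and the result is stored in $y_i$. The first sum runs over the rows mapped to the bucket, and $2^{-i}$ is a linear function of the counter. If row $p$ is assigned to the bucket, induction on $i$ gives $y_i=g(p,i)$. A bucket needs one weight per row mapped to it and $O(D)$ others. This is again $O(D^2)$ per stage.

*Using rows.* Keep a copy of the assignments and registers throughout the following period. At each step, decode the label read $2D$ steps earlier into one-hot codes of $p$ and $i$, using $O(D^2\log D)$ weights. Select the bucket to which $p$ was assigned, and output its $i$th bit. This takes $O(D^2)$ weights per stage, which proves the claim. □

For fixed $m$, the saving is due to the readout. If one unit had to report acceptance, the sequences of length one would already require $2^l$ different behaviors. Theorem III.2 with $h=1$, together with the count of architectures in Section IV, would then force $\Omega(l/\log l)$ weights. This matches Theorem III.1.

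## VI. Conclusion

For recognizers of fixed rank at least two, the direct binary implementation in threshold units is optimal in the worst case up to a constant factor. This remains true when the network may use long state codes, state splitting, weights of unlimited precision, and an arbitrary classifier at the root. Table I collects the bounds.

TABLE I. WORST-CASE SIZE OF THRESHOLD NETWORKS ENCODING A RECOGNIZER

| Setting | Readout | Measure | Bound |
|---|---|---|---|
| fixed $N\ge2$, $m\ge3$ | arbitrary | units | $\Theta(\sqrt B)$ |
| fixed $N\ge2$, $m\ge3$ | arbitrary | weights | $\Theta(B)$ |
| $N=1$, fixed $m\ge2$ | one unit | weights | $\Theta(l/\log l)$ |
| $N=1$, fixed $m\ge2$ | arbitrary | weights | $O(l^{2/3}\log^2l)$ |

Our results leave three questions about sequences open. We do not know whether the exponent $2/3$ is optimal, whether a polynomial saving in weights is possible over a fixed alphabet, or whether a free readout can reduce the order of the number of units.

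## References

[1] M. Gori, A. Küchler, and A. Sperduti, "On the implementation of frontier-to-root tree automata in recursive neural networks," *IEEE Trans. Neural Networks*, vol. 10, no. 6, pp. 1305–1314, 1999.

[2] C. Goller and A. Küchler, "Learning task-dependent distributed structure-representations by backpropagation through structure," in *IEEE Int. Conf. Neural Networks*, 1996, pp. 347–352.

[3] N. Alon, A. K. Dewdney, and T. J. Ott, "Efficient simulation of finite automata by neural nets," *J. ACM*, vol. 38, no. 2, pp. 495–514, 1991.

[4] B. G. Horne and D. R. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," *Neural Networks*, vol. 9, no. 2, pp. 243–252, 1996.

[5] P. Indyk, "Optimal simulation of automata by neural nets," in *Proc. STACS*, 1995, pp. 337–348.

[6] R. C. Carrasco and M. L. Forcada, "Simple strategies to encode tree automata in sigmoid recursive neural networks," *IEEE Trans. Knowledge Data Eng.*, vol. 13, no. 2, pp. 148–156, 2001.

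[7] P. Koiran and E. D. Sontag, "Vapnik–Chervonenkis dimension of recurrent neural networks," *Discrete Appl. Math.*, vol. 86, pp. 63–79, 1998.

[8] B. Hammer, *Learning with Recurrent Neural Networks*. London: Springer, 2000.

[9] O. B. Lupanov, "Circuits using threshold elements," *Sov. Phys.—Doklady*, vol. 17, no. 2, pp. 91–93, 1972.

[10] O. B. Lupanov, "A method of circuit synthesis," *Izv. VUZ Radiofizika*, vol. 1, pp. 120–140, 1958.

[11] N. Sauer, "On the density of families of sets," *J. Combin. Theory A*, vol. 13, pp. 145–147, 1972.

[12] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, vol. 115, pp. 248–292, 1994.

[13] B. Bollobás and A. J. Radcliffe, "Defect Sauer results," *J. Combin. Theory A*, vol. 72, pp. 189–208, 1995.

[14] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry*. Berlin: Springer, 1993, pp. 37–67.

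[15] R. Cole, "Slowing down sorting networks to obtain faster sorting algorithms," *J. ACM*, vol. 34, no. 1, pp. 200–208, 1987.

[16] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, pp. 899–929, 1978.

[17] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, pp. 2159–2173, 1998.

[18] J. Komlós and A. G. Greenberg, "An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels," *IEEE Trans. Inform. Theory*, vol. 31, no. 2, pp. 302–306, 1985.
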